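# How Many Layers Does Gradient Descent Use When It Interpolates with Smoothed ReLU Activations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the long-run behavior of gradient descent with the logistic loss on fixed-width deep networks with smoothed ReLU activations. Once the loss is small relative to a fixed inverse power of the norm of the weights, the margin grows like the $k$th power of that norm, for an integer $k$. The top $k$ layers share the norm equally, the other layers get a vanishing share, and $k$ determines the rate of convergence. Earlier analyses assume conditions that force $k$ to be the number of layers. On linearly independent inputs, we show that Swish attains every value of $k$, and that the Huberized ReLU attains every value but one. For the Huberized ReLU we also prove that the weights converge in direction, whatever the value of $k$.

## 1 Introduction

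A network can drive the logistic loss to zero only by sending its weights to infinity, and the way it does so determines the classifier that it learns. For a ReLU network with $L$ hidden layers trained by gradient flow, every layer takes part. The layers stay balanced [DHL18], and once the loss is small the margin grows like the $(L+1)$st power of the norm of the weights [LL20].

Chatterji, Long and Bartlett [CLB21] analyzed networks in which the ReLU is smoothed at a scale $h$. Their first theorem requires $h$ to be small relative to $\log(1/J)/\|V\|^L$, where $J$ is the loss and $V$ is the collection of weights. This makes the smoothing a small perturbation. However, a smoothed network can also fit its data by *using* the smoothing, and then it gains nothing by scaling up the layer in which this happens. We ask how many layers gradient descent sends to infinity at full speed when there is no restriction on $h$, and which growth exponents can result.

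Our first result is that the exponent always exists and is an integer $k\in\{1,\dots,L+1\}$, which we call the *effective depth*. It holds for any data, width, initialization and constant step-size, provided that the loss at some point falls below a small multiple of $(1+\|V\|)^{-2L}$. We determine the limiting share of each layer in the norm, and the rate of convergence with its leading constant. For piecewise polynomial activations we also prove convergence in direction. We then identify the effective depths that occur on linearly independent inputs, and give examples in which wide networks with Gaussian initialization lose depth with high probability.

The main idea is an induction that starts at the output and moves down. Suppose that the top $k$ layers nearly satisfy Euler's identity. Then the margin, normalized by those layers alone, is nearly monotone, so it has a finite or infinite limit. The error in Euler's identity for the next layer down is bounded by a multiple of the same normalizing factor. If the limit is infinite, this error is negligible and the next layer joins the others. If the limit is finite, the top $k$ layers account for asymptotically all of the distance traveled. No intermediate exponent is possible.

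The closest earlier work is that of Cai et al. [CZW+25]. For nearly homogeneous networks with the exponential loss, they prove margin improvement, tight rates and directional convergence under a "strong separability" condition. For the networks studied here, that condition forces $k=L+1$, as does the condition of [CLB21]. We treat a narrower class of architectures than [CZW+25], but we need no such condition, and our results include the runs that never satisfy it. Our monotonicity argument for a fixed $k$ adapts the one of Lyu and Li [LL20]. The comparison between adjacent layers comes from the gradient lower bound in [CLB21].

Section 2 describes the setting and Section 3 states the theorems. Section 4 proves Theorem 3.1, and Section 5 lists what remains open. Further related work and the other proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tuple of matrices, and $A\cdot B$ for the corresponding inner product. Let $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$. The standard basis vectors are $e_1,e_2,\dots$, and $\mathbf 1$ is the all-ones vector. We write $a_t\sim b_t$ if $a_t/b_t\to1$. A set $\mathcal T\subseteq\mathbb N$ has *logarithmic density one* if $\sum_{t\in\mathcal T,\,t\le T}1/t\sim\log T$. The positive constants $c$ and $C$ may change from line to line.

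### 2.2 The Setting

**Definition 2.1** ([CLB21]). A differentiable function $\phi$ is *$h$-smoothly approximately ReLU* if $\phi(0)=0$, $|\phi'|\le1$, $\phi'$ is $(1/h)$-Lipschitz, and
$$|z\phi'(z)-\phi(z)|\le h/2\qquad\text{for all }z. \tag{1}$$

Throughout, $\phi$ is such a function and $h>0$ is arbitrary. Three examples are:

1. the Huberized ReLU, which is $0$ for $z<0$, $z^2/(2h)$ on $[0,h]$, and $z-h/2$ for $z>h$;
2. scaled Swish, $z/\big(1.1(1+e^{-2z/h})\big)$;
3. shifted softplus, $a\log\big((1+e^{z/a})/2\big)$ with $a=h/(2\log2)$.

The weights are $V=(V_1,\dots,V_{L+1})$, where $L\geq 1$, $V_1,\dots,V_L\in\mathbb R^{p\times p}$ and $V_{L+1}\in\mathbb R^{1\times p}$. The examples $(x_s,y_s)$, $s\in[n]$, satisfy $\|x_s\|\le1$ and $y_s\in\{-1,1\}$. Let $x_{0,s}=x_s$ and
$$u_{\ell,s}=V_\ell x_{\ell-1,s},\qquad x_{\ell,s}=\phi(u_{\ell,s}),\qquad \Sigma_{\ell,s}=\mathrm{diag}(\phi'(u_{\ell,s})).$$
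The margins and the loss are
$$q_s(V)=y_sV_{L+1}x_{L,s},\qquad J(V)=\frac1n\sum_{s=1}^n\log\big(1+e^{-q_s(V)}\big).$$
A *run* is a sequence $V^{(t+1)}=V^{(t)}-\alpha\nabla J(V^{(t)})$, $t\ge1$, with any constant $\alpha>0$. We put
$$F=\log(1/J),\qquad R=1+\|V\|,\qquad \beta_k=\frac{h\sqrt p}{2k^{k/2}},$$
and write $J_t,F_t,R_t$ for the values at $V^{(t)}$.

**Definition 2.2.** A run *settles* if $\inf_t J_tR_t^{2L}=0$.

In a run that does not settle, $\log(1/J_t)\le 2L\log R_t+O(1)$, so the margin is at most logarithmic in the norm. A run with $J_1\le1/(e^2n)$ settles whenever its step-size is small enough (Lemma 4.4).

## 3 Main Results

### 3.1 A General Result

**Theorem 3.1.** *For every run that settles, there are an integer $k\in[L+1]$ and a number $\gamma\in(0,\infty)$ for which the following hold.*

*(a) The loss tends to zero, and*
$$\frac{\min_s q_s(V^{(t)})}{\|V^{(t)}\|^k}\to\gamma,\qquad \|V^{(t)}\|\sim\Big(\frac{\log t}{\gamma}\Big)^{1/k}.$$

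*(b) The ratio $\|V^{(t)}_\ell\|^2/\|V^{(t)}\|^2$ tends to $1/k$ for each of the top $k$ layers, and to $0$ for every other layer. The length of the path up to time $t$ is $(1+o(1))\|V^{(t)}\|$.*

*(c) The loss satisfies*
$$\limsup_{t\to\infty}\;t\,(\log t)^{2-2/k}J_t=\frac1{\alpha k^2\gamma^{2/k}}.$$
*Along a set $\mathcal T$ of logarithmic density one, this is a limit, and the angle between $-\nabla J(V^{(t)})$ and $V^{(t)}$ tends to zero.*

*(d) If $k\le L$, then $\gamma\le\beta_k$.*

We call $k$ the *effective depth* of the run. It governs how far the weights must travel: reaching loss $\epsilon$ takes a path of length about $(\log(1/\epsilon)/\gamma)^{1/k}$.

The integrality of $k$ comes from condition (1). Suppose instead that $\phi(z)=-|z|^a$ for $z\le-1$, with $0<a<1$, and take $L=p=n=x_1=y_1=1$. Gradient flow started from $V_1<-1$ and $V_2<0$ conserves $V_1^2-aV_2^2$, so its margin grows like $\|V\|^{1+a}$.

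**Theorem 3.2.** *If $\phi$ is semialgebraic, as the Huberized ReLU is, then $V^{(t)}/\|V^{(t)}\|$ converges in every run that settles.*

### 3.2 Which Effective Depths Occur

Call $\phi$ a *rectifier* if $\phi\le0$ on $(-\infty,0]$, and $\phi(z)/z$ tends to $0$ as $z\to-\infty$ and to some $\sigma>0$ as $z\to\infty$. All three examples above are rectifiers. Let $\mu=\sup_{z\le0}|\phi(z)|$. Say that $k$ *occurs robustly* if there is a nonempty open set of initializations from which the run settles with effective depth $k$.

**Theorem 3.3.** *Let $\phi$ be a rectifier and let $\alpha>0$. Suppose that the inputs are linearly independent and that both labels appear.*

*(a) If $\mu>0$, as for Swish and shifted softplus, then every $k\in[L+1]$ occurs robustly. For $k\le L$ and any $\chi<1$, the open set can be chosen so that $\gamma\ge\chi\,\sigma^{k-1}\mu\sqrt p\,k^{-k/2}$.*

*(b) If $\mu=0$ and $\phi$ is convex, as for the Huberized ReLU, then every $k\in[L+1]\setminus\{L\}$ occurs robustly, and no run has effective depth $L$.*

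Depth can therefore be lost on linearly separable data, however large the width and however small $h$ is.

Shifted softplus has $\sigma=1$ and $\mu=h/2$, so the constant in Theorem 3.1(d) is optimal for every $k\le L$. In particular, $\beta_L$ is the smallest number such that $\limsup_t F_t/\|V^{(t)}\|^L>\beta_L$ implies full depth for every settled run and every $\phi$. The condition on $h$ in [CLB21] makes this ratio exceed $48L^3\beta_L$ initially, and their proof maintains that bound. Up to the factor $48L^3$, their condition is thus the threshold for using every layer.

### 3.3 Loss of Depth from a Random Initialization

As in [CLB21], draw the initial weights independently, from $\mathcal N(0,2/p)$ in the hidden layers and from $\mathcal N(0,1)$ in the output layer. We take $h=1/\sqrt p$, which is the size of a typical pre-activation.

**Theorem 3.4.** *Fix $L$ and a dataset with distinct nonzero inputs, padded with zeros to dimension $p$. Suppose that no bias-free ReLU network with $L$ hidden layers has positive margin on every example. Let $\phi$ be the Huberized ReLU with $h=1/\sqrt p$. With probability tending to one as $p\to\infty$, for all small enough $\alpha$ the run settles with effective depth at most $L$.*

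For any $L$, the hypothesis holds if two inputs on a common ray have opposite labels. For $L=1$, it holds for the vertices of a regular hexagon on the unit circle with alternating labels. Indeed, a two-layer ReLU network has a linear odd part, so its six margins sum to zero. In that example gradient descent interpolates with $k=1$, and asymptotically the output layer carries all of the norm.

## 4 Proof of Theorem 3.1

### 4.1 Technical Tools

The lemmas of this subsection are proved in Appendix B. Their constants may depend on $L,n,p,h$ and $\alpha$, but not on the initialization.

We count layers from the top. Let $U_k$ be $V$ with all but its top $k$ layers set to zero, and define
$$r_k=\|U_k\|,\qquad d_j=\nabla_{V_{L+2-j}}F\cdot V_{L+2-j},\qquad S_k=d_1+\dots+d_k=\nabla F\cdot U_k.$$
Let $\omega_k$ be the angle between $\nabla F$ and $U_k$, so that $\cos\omega_k=S_k/(r_k\|\nabla F\|)$. A second subscript, as in $r_{k,t}$, indicates the time. By the chain rule,
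$$\nabla F=\sum_s\lambda_s\nabla q_s,\qquad\text{where}\quad \lambda_s=\frac1{nJ(1+e^{q_s})}\le e^{F-q_s}.$$

The first lemma shows that the output layer satisfies Euler's identity up to a constant.

**Lemma 4.1.** *If $nJ\le1/2$, then $1-nJ/2\le\sum_s\lambda_s\le1$, and both $\min_sq_s$ and $d_1=\sum_s\lambda_sq_s$ lie in $[F-\log(en),F]$.*

The second lemma compares adjacent layers. Its error term involves only the top $j$ layers.

**Lemma 4.2.** *For every $j\in[L]$, $|d_{j+1}-d_j|\le\beta_jr_j^j$.*

With $r_0=0$, these lemmas imply that, whenever $nJ\le1/2$,
$$\max_{j\le k}|d_j-F|+|S_k-kF|\le C(1+r_{k-1})^{k-1}. \tag{2}$$

A gradient step adds $\eta_t\nabla F_t$ to the weights, where $\eta_t=\alpha J_t$. Put $\Delta_t=\eta_t\|\nabla F_t\|^2$.

**Lemma 4.3.** *There is a constant $B\ge1$, independent of $\alpha$, such that, if $\varepsilon_t:=B\alpha J_tR_t^{2L}\le1$, then*
$$\Delta_t\le\varepsilon_t,\qquad |F_{t+1}-F_t-\Delta_t|\le\varepsilon_t\Delta_t/2,$$
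*and step $t$ changes each $u_{\ell,s}$ by at most $BR_t^L\varepsilon_t$ in norm.*

The next lemma shows that $\varepsilon_t$ stays small once it and the loss are small.

**Lemma 4.4.** *There is a constant $c_0>0$, depending only on $L$, with the following property. If $J_{t_0}\le1/(e^2n)$ and $\varepsilon_{t_0}\le c_0$, then from time $t_0$ on, $F_t$ increases to infinity and*
$$R_t\le R_{t_0}\big(1+4(F_t-F_{t_0})\big).$$
*Hence a run settles if and only if it has such a time $t_0$.*

Call a time $t$ *late* if $F_t\ge F_*$ and $R_t\le F_t^3$, where $F_*$ is a large enough constant. At late times $\varepsilon_t\le e^{-F_t/2}$. Put $\delta_t=\log(F_{t+1}/F_t)$. The last lemma compares the growth of $r_k$ with the growth of $F$.

**Lemma 4.5.** *If $t$ is late and $S_{k,t}\ge F_t/2$, then $\delta_t=(1+O(\varepsilon_t))\Delta_t/F_t$ and*
$$\log\frac{r_{k,t+1}}{r_{k,t}}=(1+O(\varepsilon_t))\,\frac{F_t}{S_{k,t}}\,\delta_t\cos^2\omega_{k,t}. \tag{3}$$
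*Let $K,\kappa>0$. If every time in $[t,t')$ is late and satisfies $|S_k-kF|\le KF^{1-\kappa}\le F/2$, then*
$$\log\frac{F_{t'}}{r_{k,t'}^k}-\log\frac{F_t}{r_{k,t}^k}=\sum_{i=t}^{t'-1}\delta_i\sin^2\omega_{k,i}+O(F_t^{-\kappa}), \tag{4}$$
*where the implied constant also depends on $K$ and $\kappa$.*

### 4.2 The Proof

Fix a run that settles. Constants may now depend on the run. By Lemma 4.4, all large times are late, and $F_t$ eventually increases to infinity with increments that tend to zero. We use induction on $k$, with the hypothesis

> (I$_k$) $\;S_{k,t}=kF_t+O(F_t^{1-\kappa})$ for some $\kappa>0$.

The base case (I$_1$) follows from Lemma 4.1.

**Lemma 4.6.** *If (I$_k$) holds, then $F_t/r_{k,t}^k$ has a limit $\gamma_k\in(0,\infty]$. If $\gamma_k<\infty$, then $\sum_t\delta_t\sin^2\omega_{k,t}<\infty$. If $\gamma_k=\infty$, then $k\le L$ and (I$_{k+1}$) holds.*

**Proof.** The first two claims follow from (4), because its summands are nonnegative and its error term tends to zero uniformly in $t'$.

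Suppose that $\gamma_k=\infty$. Lemma 4.1 gives $F\le\log(en)+\|V\|^{L+1}$, so $k\le L$. Since $r_k^k=o(F)$, inequality (2) gives $S_{k+1}=(k+1+o(1))F$. We may therefore apply (3) to the top $k+1$ layers. Summing over time yields
$$\log r_{k+1,t}\le\Big(\frac1{k+1}+o(1)\Big)\log F_t .$$
Because $r_k\le r_{k+1}$, a second application of (2) now gives $|S_{k+1}-(k+1)F|\le F^{k/(k+1)+o(1)}$. This is (I$_{k+1}$). ∎

The induction must stop at some $k\le L+1$ with $\gamma:=\gamma_k<\infty$. For this $k$, write $r_t$ and $\omega_t$ for $r_{k,t}$ and $\omega_{k,t}$. We have shown that
$$F_t\sim\gamma r_t^k,\qquad S_{k,t}\sim kF_t,\qquad \sum_t\delta_t\sin^2\omega_t<\infty. \tag{5}$$

*Proof of Part (b).* By Lemma 4.5 and (5), the length of step $t$ is
$$\frac{\Delta_t}{\|\nabla F_t\|}=\frac{\Delta_tr_t\cos\omega_t}{S_{k,t}}\le(1+o(1))\frac{r_t\delta_t}{k}. \tag{6}$$
The right side is asymptotic to $(F_{t+1}/\gamma)^{1/k}-(F_t/\gamma)^{1/k}$. So the path up to time $t$ has length at most $(1+o(1))r_t$. Its length is also at least $\|V^{(t)}\|-\|V^{(1)}\|$, and $\|V^{(t)}\|\ge r_t$. Thus the length and $\|V^{(t)}\|$ are both asymptotic to $r_t$, and the lower layers have norm $o(r_t)$.

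For $j\le k$, inequality (2) gives $d_j\sim F$. The squared norm of the $j$th layer from the top therefore grows in step $t$ by
$$2\eta_td_{j,t}+O(\eta_t\Delta_t)=(2+o(1))\eta_tF_t.$$
The leading term does not depend on $j$, and $r_t\to\infty$. Hence the top $k$ squared norms are asymptotically equal.

*Proof of Parts (a) and (c).* Let $A=\alpha k^2\gamma^{2/k}$ and $\tau_t=e^{F_t}F_t^{2/k-2}/A$. By Lemma 4.3 and (5),
$$F_{t+1}-F_t\sim\alpha e^{-F_t}\frac{S_{k,t}^2}{r_t^2\cos^2\omega_t}\sim\frac1{\tau_t\cos^2\omega_t}.$$
These increments tend to zero, so $\tau_{t+1}-\tau_t\sim1/\cos^2\omega_t$. This quantity is at least $1$. It is also at most a fixed power of $F_t$, because $\Delta_t\le\varepsilon_t$ means that $\|\nabla F_t\|^2\le BR_t^{2L}$. Hence
$$(1-o(1))t\le\tau_t\le tF_t^{O(1)},$$
which implies $F_t\sim\log t$. Together with (5), Part (b) and Lemma 4.1, this proves Part (a). Since
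$$t(\log t)^{2-2/k}J_t\sim\frac{t}{A\tau_t},$$
it also shows that the limit superior in Part (c) is at most $1/A$.

Now let $z_t=(t/\tau_t)\cos^2\omega_t$. Then $\limsup_t z_t\le1$ and $z_t/t\sim(F_{t+1}-F_t)\cos^4\omega_t$. By (5), the series $\sum_t(1-\cos^4\omega_t)(F_{t+1}-F_t)/F_t$ converges. Kronecker's lemma gives
$$\sum_{t\le T}(1-\cos^4\omega_t)(F_{t+1}-F_t)=o(F_T).$$
Therefore $\sum_{t\le T}z_t/t\sim F_T\sim\log T$, and so $\sum_{t\le T}|1-z_t|/t=o(\log T)$. For each $m$, the set where $|1-z_t|\le1/m$ thus has logarithmic density one. A diagonal argument gives a single set $\mathcal T$ of logarithmic density one along which $z_t\to1$.

Along $\mathcal T$, both $t/\tau_t\to1$ and $\omega_t\to0$. By Part (b), the angle between $U_k$ and $V$ tends to zero. This proves Part (c).

*Proof of Part (d).* Along $\mathcal T$ we have
$$\|\nabla F_t\|=O(F_t/r_t). \tag{7}$$
If $k\le L$, then Part (b) gives $|d_{k+1}|\le\|\nabla F\|\,\|V_{L+1-k}\|=o(F)$ along $\mathcal T$, whereas $d_k\sim F$. Lemma 4.2 yields $(1-o(1))F_t\le\beta_kr_t^k$, so $\gamma\le\beta_k$. ∎

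## 5 Discussion

A ReLU network has one way of sending its weights to infinity, in which all layers grow together. A smoothed network has up to $L+1$ ways, and the initialization can select among them. When $k\le L$, the proof of Part (d) shows that $d_k-d_{k+1}\sim F$. In this sense the whole margin comes from the term $\phi(z)-z\phi'(z)$ in a single layer, a term that vanishes for the ReLU.

Several questions remain open. Theorem 3.2 does not cover Swish, which is not semialgebraic. We do not know whether the exceptional times in Theorem 3.1(c) can be removed for the standard activations. We also do not know how likely a random initialization is to lose depth on data that a ReLU network can fit.

## Appendix A. Additional Related Work

Ji and Telgarsky [JT20] proved directional convergence and alignment for homogeneous networks. Cai et al. [CWM+24] proved margin improvement for non-homogeneous two-layer networks trained with large step-sizes.

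Nacson et al. [NGL+19] studied sums of homogeneous models of different degrees. Kunin et al. [KYMG23] showed that quasi-homogeneous networks implicitly penalize only a subset of their parameters. In those works the relevant exponents come from exact scaling symmetries of the architecture. Here the hidden layers have no such symmetry, and the exponent depends on the run.

Gradient trajectories of analytic functions have rational characteristic exponents [KMP00]. Theorem 3.1 does not require analyticity or definability, and it produces an integer. A continuous-time identity for the drift in the balance of a neuron, closely related to Lemma 4.2, appears in [BH27, Proposition 3.5].

## Appendix B. Omitted Proofs from Section 4.1

We use the following fact twice. If $\psi\ge0$ is nonincreasing and $0\le F_{i+1}-F_i\le2$ for $t\le i<t'$, then
$$\sum_{i=t}^{t'-1}\psi(F_i)(F_{i+1}-F_i)\le\int_{F_t-2}^\infty\psi. \tag{8}$$

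### B.1 Proof of Lemma 4.1

Let $Z_s=\log(1+e^{-q_s})$, so that $Z_s\le nJ\le1/2$. The numbers $\pi_s=Z_s/(nJ)$ sum to one. Since $\lambda_s=(1-e^{-Z_s})/(nJ)$, we have $(1-nJ/2)\pi_s\le\lambda_s\le\pi_s$. Since $q_s=-\log(e^{Z_s}-1)$, we have
$$0<\log\frac1{nJ}-\frac12\le\log\frac1{Z_s}-Z_s\le q_s\le\log\frac1{Z_s}.$$
Some $Z_s$ is at least $J$, so the bounds on $\min_sq_s$ follow.

Each $q_s$ is linear in $V_{L+1}$, so $d_1=\sum_s\lambda_sq_s$. Therefore
$$d_1\le\sum_s\pi_s\log\frac1{Z_s}=F-\log n+\sum_s\pi_s\log\frac1{\pi_s}\le F.$$
Using $z\log(1/z)\le1$, we also get
$$d_1\ge\Big(1-\frac{nJ}2\Big)\Big(\log\frac1{nJ}-\frac12\Big)\ge\log\frac1{nJ}-1.\qquad∎$$

### B.2 Proof of Lemma 4.2

Let $\ell=L+1-j$, and let $b_{\ell,s}$ be the gradient of $q_s$ with respect to $x_{\ell,s}$. By the AM-GM inequality,
$$\|b_{\ell,s}\|\le\prod_{i>\ell}\|V_i\|\le j^{-j/2}r_j^j.$$
Scaling $V_{\ell+1}$ has the same effect as scaling $x_{\ell,s}$, and scaling $V_\ell$ has the same effect as scaling $u_{\ell,s}$. Hence
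$$d_j=\sum_s\lambda_s\,b_{\ell,s}\cdot\phi(u_{\ell,s}),\qquad d_{j+1}=\sum_s\lambda_s\,b_{\ell,s}\cdot\Sigma_{\ell,s}u_{\ell,s}. \tag{9}$$
Condition (1) gives $\|\Sigma_{\ell,s}u_{\ell,s}-\phi(u_{\ell,s})\|\le h\sqrt p/2$. The bound $\lambda_s\le\pi_s$ holds for all $V$, so $\sum_s\lambda_s\le1$ and the lemma follows. ∎

### B.3 Proof of Lemma 4.3

We work on the unit ball around $V^{(t)}$, where every layer has norm at most $R=R_t$. By induction on $\ell$, $\|x_{\ell,s}\|\le R^\ell$, and $u_{\ell,s}$, $x_{\ell,s}$ and $h\Sigma_{\ell,s}$ are $\ell R^{\ell-1}$-Lipschitz functions of $V$. The block
$$\nabla_{V_\ell}q_s=y_s\Sigma_{\ell,s}V_{\ell+1}^\top\cdots\Sigma_{L,s}V_{L+1}^\top x_{\ell-1,s}^\top$$
thus has norm at most $R^L$. Changing one factor at a time shows that it is $CR^{2L}$-Lipschitz. The same bounds hold for $\nabla_{V_{L+1}}q_s=y_sx_{L,s}^\top$.

The first two derivatives of the logistic loss are bounded in absolute value by the loss itself. So $F$, as a function of $(q_1,\dots,q_n)$, has a bounded gradient and a bounded Hessian. For a large enough $B$, it follows that $\|\nabla F\|^2\le BR^{2L}$ and that $\nabla F$ is $BR^{2L}$-Lipschitz on the ball.

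The first bound gives $\Delta_t\le\varepsilon_t$, and shows that the step has length at most $\varepsilon_t\le1$. The second gives the estimate of $F_{t+1}-F_t$ by Taylor's theorem. The claim about $u_{\ell,s}$ follows from its Lipschitz constant. ∎

### B.4 Proof of Lemma 4.4

We may take $t_0=1$. Let $H_t=F_t-\log(en)$ and $a_t=\|V_{L+1}^{(t)}\|$, and note that $H_1\ge1$. We show by induction that
$$F_t\ge F_1,\qquad a_t/H_t\le2R_1,\qquad R_t\le R_1\big(1+4(F_t-F_1)\big).$$
These hold at $t=1$. Suppose that they hold for all $i\le t$. For such $i$, if $c_0$ is small enough,
$$\varepsilon_i\le c_0e^{-(F_i-F_1)}\big(1+4(F_i-F_1)\big)^{2L}\le\tfrac1{10}e^{-(F_i-F_1)/2}.$$
Lemma 4.3 then gives $\Delta_i/2\le F_{i+1}-F_i\le2$. Lemma 4.1 gives $\|\nabla F_i\|\ge H_i/a_i\geq 1/(2R_1)$. So the length of step $i$ is
$$\Delta_i/\|\nabla F_i\|\le\Delta_ia_i/H_i\le4R_1(F_{i+1}-F_i).$$
This proves the first and third claims at time $t+1$. It also gives $a_{i+1}\le a_i(H_i+\Delta_i)/H_i$. By Lemma 4.3 and $H_{i+1}\ge1$,
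$$H_i+\Delta_i\le H_{i+1}\big(1+\varepsilon_i(F_{i+1}-F_i)\big).$$
Multiplying these inequalities and applying (8),
$$\frac{a_{t+1}}{H_{t+1}}\le R_1\exp\Big(\sum_{i\le t}\varepsilon_i(F_{i+1}-F_i)\Big)\le R_1\exp(e/5)\le2R_1 .$$
This completes the induction.

Finally, $F_{t+1}-F_t\ge\alpha e^{-F_t}/(8R_1^2)$, so $F_t\to\infty$ and $J_tR_t^{2L}\to0$. Conversely, a run that settles has a suitable time $t_0$ by Definition 2.2. ∎

### B.5 Proof of Lemma 4.5

The estimate of $\delta_t$ follows from Lemma 4.3. Next,
$$r_{k,t+1}^2=r_{k,t}^2+2\eta_tS_{k,t}+O(\eta_t\Delta_t)=r_{k,t}^2+2\eta_tS_{k,t}(1+O(\varepsilon_t)),$$
and
$$\frac{\eta_tS_{k,t}}{r_{k,t}^2}=\frac{\Delta_t\cos^2\omega_{k,t}}{S_{k,t}}=O(\varepsilon_t).$$
Taking logarithms gives (3).

Under the second set of hypotheses, (3) shows that step $i$ changes $\log(F/r_k^k)$ by $\delta_i\big(\sin^2\omega_{k,i}+O(F_i^{-\kappa})\big)$. Since $\delta_i\le(F_{i+1}-F_i)/F_i$, inequality (8) bounds the sum of the errors by $O(F_t^{-\kappa})$. ∎

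## Appendix C. Proof of Theorem 3.2

We need a Łojasiewicz inequality for a family of functions. Its proof adapts Kurdyka's argument [Kur98], and uses these standard facts [vdD98, BCR98].

- Infima and pointwise limits of semialgebraic families are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- The members of a semialgebraic family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
- As $g\downarrow0$, a semialgebraic function of $g$ is either eventually zero or asymptotic to a nonzero multiple of a power of $g$.

**Lemma C.1.** *Let $\Omega$ be a bounded open semialgebraic set, and let $(\Phi_\rho)_{\rho\ge1}$ be a semialgebraic family of $C^1$ functions on $\Omega$. There are $\theta\in(1/2,1)$, $N\ge1$ and $g_0>0$ such that*
$$\|\nabla\Phi_\rho(v)\|\ge\Phi_\rho(v)^\theta\qquad\text{whenever}\quad\rho^{-1/N}\le\Phi_\rho(v)\le g_0.$$

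**Proof.** For $g\in(0,1)$, let
$$\psi(g,\rho)=\min\big\{1,\ \inf\{\|\nabla\Phi_\rho(v)\|:\Phi_\rho(v)=g\}\big\}.$$
Where $\psi<1$, select $v(g,\rho)$ semialgebraically so that $\Phi_\rho(v)=g$ and $\|\nabla\Phi_\rho(v)\|\le\psi+1/\rho$. The coordinates of $v(\cdot,\rho)$ are bounded and have boundedly many monotone pieces. Hence $\int\|\partial_gv\|\,dg\le C$, uniformly in $\rho$. Differentiating $\Phi_\rho(v)=g$ gives $1\le(\psi+1/\rho)\|\partial_gv\|$, so
$$\int_0^1\frac{dg}{\psi(g,\rho)+1/\rho}\le C+1.$$
Let $\psi_\infty(g)=\lim_{\rho\to\infty}\psi(g,\rho)$. By Fatou's lemma, $1/\psi_\infty$ is integrable. Therefore $\psi_\infty(g)\sim cg^{\theta_0}$ for some $\theta_0<1$.

Fix $\theta\in(\max\{\theta_0,1/2\},1)$. For small $g$ we have $\psi_\infty(g)>g^\theta$, so the supremum of $\{1\}\cup\{\rho:\psi(g,\rho)\le g^\theta\}$ is finite. It is a semialgebraic function of $g$, so it is less than $g^{-N}$ for some $N\geq 1$ and all small $g$. ∎

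**Proof of Theorem 3.2.** We keep the notation of Section 4.2, and let $\bar U_t=U_{k,t}/r_t$. The function $F$ is not semialgebraic, so we treat the weights $\lambda_s$ as extra variables. For $w\in\mathbb R^n$, define
$$\Phi_\rho(v,w)=\gamma-\frac{\sum_sw_s^2\,q_s(\rho v)}{\|w\|^2\rho^k\,\|U_k(v)\|^k}$$
on the set where $\|v\|<2$, $\|U_k(v)\|>1/2$ and $1/2<\|w\|<2$. We evaluate it at $\rho=r_t$, $v=V^{(t)}/r_t$ and $w_s=\sqrt{\lambda_s}$. This point is in the domain for large $t$, by Theorem 3.1(b) and Lemma 4.1. Let $\Lambda=\sum_s\lambda_s=1-O(J_t)$. Since $d_1/\Lambda=F_t+O(1)$, the value of $\Phi$ there is
$$g_t=\gamma-F_t/r_t^k+O(1/r_t),$$
which tends to zero.

We next bound the gradient. We have
$$\nabla_v\Phi=-\frac{r_t\nabla F_t-kd_1\bar U_t}{\Lambda r_t^k},\qquad \partial_{w_s}\Phi=-\frac{2\sqrt{\lambda_s}\,(q_s-d_1/\Lambda)}{\Lambda r_t^k}.$$
The first numerator has component $S_k-kd_1$ along $\bar U_t$, and this is $O(r_t^{k-1})$ by (2). Its orthogonal component has norm $S_k\tan\omega_t$. The second numerator is bounded, because $\lambda_s\le e^{F-q_s}$ and $q_s\ge F-\log(en)$. Thus
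$$\|\nabla\Phi\|\le C(\tan\omega_t+1/r_t).$$

Let $E_t=\sum_{i\ge t}\delta_i\sin^2\omega_i$. By (2) and (5), we may apply (4) with $\kappa=1/k$ and let $t'\to\infty$. This gives $E_t\le C((g_t)_++1/r_t)$. Take $\theta$ and $N$ from Lemma C.1, and set
$$\nu=\frac1{kN},\qquad G_t=E_t+F_t^{-\nu},\qquad m_t=\big(\sin^2\omega_t+F_t^{-\nu}\big)^{1/2}.$$
We claim that $G_t^\theta\le Cm_t$ for all large $t$. If $\cos\omega_t\le1/2$, this holds because $G_t$ is bounded. Otherwise, Lemma C.1 gives
$$(g_t)_+^\theta\le r_t^{-\theta/N}+C(\sin\omega_t+1/r_t),$$
and the claim follows from $\theta>1/2$ and $F_t\sim\gamma r_t^k$.

We also have $G_t-G_{t+1}\ge c\,m_t^2\delta_t$. By concavity,
$$G_t^{1-\theta}-G_{t+1}^{1-\theta}\ge(1-\theta)G_t^{-\theta}(G_t-G_{t+1})\ge c\,\delta_t\sin\omega_t .$$
Hence $\sum_t\delta_t\sin\omega_t<\infty$. Step $t$ has a nonnegative component along $\bar U_t$, so (6) gives $\|\bar U_{t+1}-\bar U_t\|=O(\delta_t\sin\omega_t)$. Therefore $\bar U_t$ converges. By Theorem 3.1(b), $V^{(t)}/\|V^{(t)}\|$ has the same limit. ∎

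## Appendix D. Omitted Proofs from Section 3.2

### D.1 Bounding the Effective Depth

Let $\phi$ be a rectifier. By (1), the derivative of $\phi(z)/z$ is at most $h/(2z^2)$ in absolute value. Integrating out to $\pm\infty$ gives $|\phi(z)-\sigma z_+|\le h/2$. In particular, $\mu\le h/2$.

Let $q_s^{[j]}$ be the margin obtained by replacing $\phi$ with $z\mapsto\sigma z_+$ in the top $j$ hidden layers. Making the replacements one at a time gives
$$|q_s-q_s^{[j]}|\le\sum_{i\le j}\beta_ir_i^i\le C(1+r_j)^j. \tag{10}$$
Combining this with Theorem 3.1(a) yields an upper bound on the effective depth.

**Lemma D.1.** *If a run settles and $\min_sq_s^{[j]}\le0$ at all times, then its effective depth is at most $j$.*

The next lemma provides a lower bound.

**Lemma D.2.** *Let $k\in[L+1]$ and $\gamma'>\gamma''>0$. Suppose that $F_1$ exceeds a large enough constant, $R_1<F_1^{3/2}$, and $F_1>\gamma'r_{k,1}^k$. Then the run settles, every time is late, and $F_t\ge\max\{F_1,\gamma''r_{k,t}^k\}$ for all $t$. In particular, the effective depth is at least $k$.*

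**Proof.** Lemma 4.4 applies with $t_0=1$. It shows that $F_t$ increases and that $R_t\le4F_t^{5/2}\le F_t^3$. As long as $F\ge\gamma''r_k^k$, inequality (2) gives $|S_k-kF|\le KF^{1-1/k}$, with $K$ independent of the initialization. So if $F\ge\gamma''r_k^k$ holds up to time $t$, then (4) gives
$$\log\big(F_{t+1}/r_{k,t+1}^k\big)\ge\log\gamma'-O(F_1^{-1/k})\ge\log\gamma''.$$
An effective depth less than $k$ would imply $F=o(r_k^k)$, by Theorem 3.1. ∎

Call $V$ a *$k$-seed* if $\Gamma:=\min_sq_s^{[k-1]}/r_k^k>0$. Multiply the top $k$ layers of a $k$-seed by $\rho$. This multiplies $q_s^{[k-1]}$ by $\rho^k$. By (10) and Lemma 4.1, $F/r_k^k\to\Gamma$ as $\rho\to\infty$, while $R=O(\rho)$. For any $\gamma'<\Gamma$ and all large $\rho$, the hypotheses of Lemma D.2 therefore hold on a neighborhood of the scaled seed.

### D.2 Proof of Theorem 3.3

The hypotheses imply that $p\ge n\ge2$. Call layer $\ell\geq 0$ *free* if, for any two vectors $a_+$ and $a_-$, some matrix maps $x_{\ell,s}$ to $a_+$ for every positive example and to $a_-$ for every negative example. Layer $0$ is free, since the inputs are linearly independent. A layer is also free if its output takes two linearly independent values, one for each label.

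If layer $\ell-1$ is free, we can make layer $\ell$ free by sending the two classes to $ze_1$ and $ze_2$, where $\phi(z)\ne0$. Thus any layer can be made free by a choice of the weights up to that layer.

If layer $L+1-k$ is free, we can choose the top $k$ layers to form a $k$-seed. We send the two classes to $e_1$ and $e_2$, continue with identity matrices, and finish with $(e_1-e_2)^\top$. When $k=1$ we use the product of the first and last of these maps. Since layer $0$ is free, Lemma D.2 shows that $k=L+1$ occurs robustly. From now on, let $k\le L$ and $\ell=L+1-k$.

*Proof of Part (a).* Let $\Gamma^*=\sigma^{k-1}\mu\sqrt p\,k^{-k/2}$. Increasing $\chi$ if necessary, assume that $\chi>0$ and $\chi^2p>p-1/2$. Take a small $\zeta>0$, a point $z'<0$ at which $-\phi(z')$ is close to $\mu$, and a point $z''$ with $\zeta^k\phi(z'')\ge\mu$. Make layer $\ell-1$ free. Choose $V_\ell$ so that $u_{\ell,s}=z'\mathbf1$ on the positive examples and $u_{\ell,s}=z''\mathbf1$ on the negative examples.

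Let $v=\mathbf1/\sqrt p$. If $k=1$, take $V_{L+1}=-v^\top$. Otherwise take
$$V_{\ell+1}=(-e_1+\zeta e_2)v^\top,\qquad V_{L+1}=(e_1-\zeta e_2)^\top,$$
with $e_1e_1^\top+\zeta e_2e_2^\top$ in the layers between them. In both cases
$$\min_sq_s^{[k-1]}=\sigma^{k-1}|\phi(z')|\sqrt p,\qquad r_k^2\le k(1+\zeta^2).$$
So $z'$ and $\zeta$ can be chosen to make this a $k$-seed with $\Gamma>\chi\Gamma^*$.

Fix a positive example $s$. By Lemma D.2, there is an open set of initializations on which $F_1$ is as large as we like, $u_{\ell,s}$ starts with all entries negative, and $F_t\ge\chi\Gamma^*r_{k,t}^k$ for all $t$. We will show that these entries stay negative. By Lemma 4.1 and (10), at every time
$$F-\log(en)\le q_s\le\sigma^{k-1}k^{-k/2}r_k^k\,\|x_{\ell,s}\|+C(1+r_k)^{k-1}. \tag{11}$$
The right side is at most $F\|x_{\ell,s}\|/(\chi\mu\sqrt p)+O(F^{1-1/k})$. If $F_1$ is large enough, it follows that $\|x_{\ell,s}\|^2\ge(p-1/2)\mu^2$ at every time.

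Suppose that all entries of $u_{\ell,s}$ are negative at time $t$. Then each entry of $x_{\ell,s}$ has square at most $\mu^2$, so each has square at least $\mu^2/2$. Since $|\phi(z)|\le|z|$, every entry of $u_{\ell,s}$ is at most $-\mu/\sqrt2$. By Lemma 4.3, the next step changes $u_{\ell,s}$ by at most $BF_t^{3L}e^{-F_t/2}<\mu/2$. The entries are therefore still negative at time $t+1$.

By induction, $\|x_{\ell,s}\|\le\mu\sqrt p$ at all times, and (11) gives $F=O(1+r_k^k)$. So the effective depth is exactly $k$, and $\gamma\ge\chi\Gamma^*$.

*Proof of Part (b).* Here $\phi$ and $\phi'$ vanish on $(-\infty,0]$, and convexity gives $0\le\phi(z)\le z\phi'(z)$ for all $z$.

First let $k\le L-1$, so that $\ell\ge2$. Make layer $\ell-2$ free. Choose the first row of $V_{\ell-1}$ so that its unit outputs $1$ on the positive examples and $2$ on the negative examples. If $\ell=2$, let every other row have a negative inner product with every input. If $\ell>2$, let every other row have only negative entries, and recall that hidden outputs are nonnegative.

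These conditions on the other rows are open. They keep the corresponding pre-activations nonpositive, so those rows have zero gradient and never move. At all times, then, $x_{\ell-1,s}$ is a nonnegative multiple of $e_1$. By positive homogeneity, $q_s^{[k]}=y_s\|x_{\ell-1,s}\|\,a$ for a number $a$ that does not depend on $s$. Both labels appear, so $\min_sq_s^{[k]}\le0$. By Lemma D.1, such a run has effective depth at most $k$ if it settles.

For the matching lower bound, it suffices to make layer $\ell$ free, since we can then form a $k$-seed. The functions $w\mapsto\phi(w)$ and $w\mapsto\phi(2w)$ are linearly independent. Otherwise, letting $w\to\infty$ would show that $\phi(2w)=2\phi(w)$, and then
$$\frac{\phi(w)}{w}=\lim_{j\to\infty}\frac{\phi(2^{-j}w)}{2^{-j}w}=\phi'(0)=0,$$
contradicting $\sigma>0$. So there are $w_1,w_2$ for which $V_\ell=(w_1e_1+w_2e_2)e_1^\top$ makes layer $\ell$ free. Hence $k$ occurs robustly.

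Finally, suppose that some run has effective depth $L$. We have
$$\nabla_{V_1}F=\sum_s\lambda_s\Sigma_{1,s}b_{1,s}x_s^\top.$$
The inputs are linearly independent, so $\lambda_s\|\Sigma_{1,s}b_{1,s}\|\le C\|\nabla F\|$ for every $s$. The inequality $0\le\phi(z)\le z\phi'(z)$ and the Cauchy-Schwarz inequality give
$$|b_{1,s}\cdot\phi(u_{1,s})|\le\|\Sigma_{1,s}b_{1,s}\|\,\|u_{1,s}\|.$$
By (9), it follows that $|d_L|\le C\|\nabla F\|\,\|V_1\|$. By (7) and Theorem 3.1(b), this is $o(F)$ along $\mathcal T$. But $d_L\sim F$ in a run of effective depth $L$, which is a contradiction. ∎

## Appendix E. Proof of Theorem 3.4

By hypothesis, $\min_sq_s^{[L]}\le0$ for every $V$. By Lemma D.1, it is enough to show that the run settles. We use a standard neural tangent kernel argument [JGH18, DZPS19]. In this appendix, the constants $c$ and those implied by $O(\cdot)$ do not depend on $p$.

Let $\varphi$ be the Huberized ReLU with $h=1$, so that $\phi(z)=\varphi(\sqrt pz)/\sqrt p$. Let $w\sim\mathcal N(0,2I_n)$. At initialization, the units of each layer are independent given the previous layer. By Chebyshev's inequality and induction on $\ell$, the Gram matrix of $(x_{\ell,s})_s$ converges in probability to the Gram matrix of fixed vectors $\xi_{\ell,s}\in\mathbb R^n$ that satisfy
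$$\xi_{\ell,s}\cdot\xi_{\ell,s'}=\mathbb E\big[\varphi(w\cdot\xi_{\ell-1,s})\,\varphi(w\cdot\xi_{\ell-1,s'})\big].$$
These vectors are distinct and nonzero in every layer, because $\varphi$ is positive and injective on $(0,\infty)$ and zero elsewhere.

Write $\xi_s=\xi_{L-1,s}$. In the same way, the Gram matrix of $(y_s\nabla_{V_L}q_s/\sqrt p)_s$ converges in probability to
$$K_{ss'}=\mathbb E\big[\varphi'(w\cdot\xi_s)\,\varphi'(w\cdot\xi_{s'})\big]\,\xi_s\cdot\xi_{s'}.$$
This matrix is positive definite. Indeed, if $a^\top Ka=0$, then $\sum_sa_s\varphi'(w\cdot\xi_s)\xi_s=0$ for all $w$. At a generic point of the hyperplane $w\cdot\xi_s=1$, the function $\varphi'(w\cdot\xi_s)$ is not differentiable, while all the other terms are. Hence $a_s=0$.

With probability tending to one, the initial hidden layers have operator norm at most $3$, and
$$\|V^{(1)}_{L+1}\|\le2\sqrt p,\qquad\|V^{(1)}_{L+1}\|_\infty\le\log p,\qquad J_1\le\log p.$$
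On the ball of radius $p^{-1/4}$ around $V^{(1)}$, each $u_{\ell,s}$ and $x_{\ell,s}$ then changes by $O(p^{-1/4})$. The diagonal of $\Sigma_{L,s}$ changes by $O(p^{1/4})$ in Euclidean norm. Therefore $\nabla_{V_L}q_s=y_s\Sigma_{L,s}V_{L+1}^\top x_{L-1,s}^\top$ changes by $O(p^{1/4}\log p)=o(\sqrt p)$. Throughout the ball, it follows that
$$\|\nabla J\|\ge c\sqrt p\,\max_s\frac1{1+e^{q_s}}\ge c\sqrt p\,(1-e^{-J}).$$

Consider gradient flow started at $V^{(1)}$. While it is in the ball and $J\ge1/(10n)$, its gradient has norm at least $c\sqrt p$, so it travels a distance $O(\log p/\sqrt p)$. For large $p$, it therefore reaches loss at most $1/(10n)$ in finite time without leaving the ball.

Since $\nabla J$ is locally Lipschitz, Euler's method converges on bounded time intervals. For all small enough $\alpha$, gradient descent thus has an iterate $V^{(t_0)}$ within distance $1$ of $V^{(1)}$ with $J_{t_0}\le1/(e^2n)$. The constants $B$ and $c_0$ do not depend on $\alpha$, so $\varepsilon_{t_0}\le c_0$ for all small enough $\alpha$. By Lemma 4.4, the run settles. ∎
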